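# Dependent Dirichlet Processes of Large Finite Mass with Exactly Matérn Correlation for Spatial and Spatio-Temporal Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

The correlation function of a kernel convolution of the order based dependent Dirichlet process is the product of two factors. The first is chosen through the kernel. The second is inherited from the random measures. We ask whether this second factor can be prescribed exactly, within the class of dependent Dirichlet processes with common atoms.

We prove that, in any dimension, if a Matérn function is a limit of correlation functions of such processes, then every rougher Matérn function is attained exactly, for all sufficiently large values of the mass parameter. Consequently, exact Matérn correlation is available at large finite mass for every smoothness $\nu$ in the plane, for $\nu<7/2+2\sqrt2$ in dimensions three and four, for $\nu\le5/2$ up to dimension eight, and for $\nu\le3/2$ in every dimension. Some lower bound on the mass is necessary when $\nu>1/2$. Ours is not explicit.

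We also establish two limitations. The circular correlation in the plane and the spherical correlation in three dimensions can be approximated uniformly, but no stationary process of our class attains them. Moreover, the correlations of one site with $k$ mutually uncorrelated sites add up to at most $1+\log k$, which is asymptotically sharp.

## 1 Introduction

A Gaussian random field can be given any correlation function. In spatial statistics the usual choice is the Matérn function, because its parameter $\nu$ controls smoothness (Stein, 1999). With dependent Dirichlet processes (MacEachern, 1999) one first chooses a mechanism that links the random distributions $G_x$ at different sites, and then accepts the correlation that results.

For example, the order based dependent Dirichlet process (ODDP) of Griffin and Steel (2006) (henceforth, GS), with mass $\alpha$ and Poisson intensity $\lambda$, has correlation

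$$\Big(1+\frac{2\lambda|h|}{\alpha+2}\Big)\exp\Big(-\frac{2\lambda|h|}{\alpha+1}\Big)$$

on the line. For large $\alpha$ this is close to a Matérn function with $\nu=3/2$. Yet it has a corner at the origin for every $\alpha$, so it never has the smoothness of its limit.

Das and Bhattacharya (2014) (henceforth, DB) sought a nonparametric space-time model whose stationarity, separability, decay and smoothness can all be controlled. They proposed the kernel convolution $f(x)=\int K(x,\theta)\,dG_x(\theta)$ of the ODDP, and showed that

$$\operatorname{Corr}(f(x),f(y))=\operatorname{Corr}_{G_0}\big(K(x,\theta),K(y,\theta)\big)\times\operatorname{Corr}(G_x,G_y).\tag{1.1}$$

The first factor supplies nonstationarity. The second supplies decay, but it also passes the roughness of the ODDP on to $f$. This raises the question of whether the second factor can itself be chosen. Is there a family of Dirichlet processes whose correlation is exactly a given Matérn function?

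The difficulty is that the weights must have the Poisson–Dirichlet law at every site, and in particular must add up to one at every site. Normalizing dependent gamma random measures achieves this, at the price of an error of order $1/\alpha$ in the correlation. We shall see that for the spherical model no stationary process is free of error. Our main result is that for the Matérn family the error can be removed, in every dimension, for every smoothness below the supremum of those that can be approximated.

Section 2 reviews earlier work, and Section 3 describes the correlation functions that arise in the limit of large mass. Section 4 contains the main result. Section 5 treats nonstationarity and nonseparability, and Section 6 concludes. Proofs are collected in the supplement, whose sections carry the prefix "S-".

## 2 Overview of available approaches

### 2.1 Dependent random probability measures

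Quintana et al. (2022) survey the known constructions. Gelfand et al. (2005) let the atoms be Gaussian fields. The observations can then have Matérn covariance, but the correlation of $G_x(B)$ and $G_y(B)$ depends on $B$ and is that of a thresholded Gaussian field.

For models with common atoms the correlation does not depend on $B$, and Franzolini et al. (2025) identify it in general as a normalized probability of a tie. This class includes the ODDP and the normalized random measures of Rao and Teh (2009), Griffin (2011) and Griffin and Leisen (2017). The normalization in our Section 3.2 is the standard one from that literature. These works calculate the correlation of a given construction. We know of no published solution of the inverse problem for smooth Matérn functions in two or more dimensions.

### 2.2 Random fields with prescribed marginals and correlation

For real-valued fields, the compatibility of a correlation function with a marginal law is a classical problem (Matheron, 1989). Switzer (1965) obtained exponential correlation from a random partition by lines. Finlay and Seneta (2014) combine infinitely divisible marginals with correlations of Pólya type. Both approaches give correlations that are not differentiable at the origin. Emery (2010) studies the spherical and circular models for mosaic and indicator fields.

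We borrow two devices. The first produces correlated symmetric beta variables by projecting a random point of a disc, as in Devroye and Letac (2015). The second represents the exponential function as a scale mixture of self-convolutions of balls (Hammersley and Nelder, 1955; Gneiting, 1999). We use its analogue for self-convolutions of $(1-|z|^2)_+^p$, a family discussed by Jaming et al. (2009).

## 3 Correlation functions of dependent Dirichlet processes

### 3.1 Definitions

Fix a nonatomic distribution $G_0$. In this article a *dependent Dirichlet process* (DDP) with mass $\alpha$ is a family

$$G_x=\sum_i p_i(x)\,\delta_{\theta_i},\qquad x\in\mathbb R^d,$$

with $G_x\sim DP(\alpha G_0)$ for every $x$. The weights are nonnegative and jointly measurable, and the atoms $\theta_i$ are iid $G_0$, independent of the weights. Its correlation function is

$$R(x,y)=(\alpha+1)\,E\sum_i p_i(x)p_i(y).\tag{3.1}$$

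Conditioning on the weights shows that $R(x,y)=\operatorname{Corr}(G_x(B),G_y(B))$ whenever $0<G_0(B)<1$. It also shows that (1.1) holds for every DDP and every nondegenerate square integrable kernel. When $R$ depends only on $h=x-y$, we write $R(h)$.

**Definition 1.** A function is *attained at mass $\alpha$* if it is the correlation function of a DDP with mass $\alpha$. It is *approximable* if it is the pointwise limit of a sequence of attained functions, with arbitrary masses.

Let $U_s$ denote a gamma variable with shape $s$ and unit scale, and let $\mathcal K_\nu$ be the modified Bessel function. The Matérn function is

$$M_\nu(h)=\frac{2^{1-\nu}}{\Gamma(\nu)}|h|^\nu\mathcal K_\nu(|h|)=E\exp\Big(-\frac{|h|^2}{4U_\nu}\Big).\tag{3.2}$$

Its spectral density is proportional to $(1+|\xi|^2)^{-\nu-d/2}$. A range parameter only rescales $x$, so we omit it. For $\nu<\mu$, the variable $U_\nu$ is distributed as $U_\mu$ times an independent $Beta(\nu,\mu-\nu)$ variable. Hence $M_\nu$ is a scale mixture of $M_\mu$.

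### 3.2 The limit of large mass

Let $\rho(ds)=s^{-1}e^{-s}ds$ on $(0,\infty)$. A *gamma family* is a jointly measurable family of functions $g_x\ge0$ on a $\sigma$-finite measure space $(\Omega,m)$, such that each $g_x$ has image measure $\rho$ on $(0,\infty)$. Equivalently, $\int g_x^t\,dm=\Gamma(t)$ for all $t>0$. The family is *stationary* if the image of $m$ under $(g_{x+v},g_{y+v})$, away from the origin, does not depend on $v$.

Take a Poisson process $\{\omega_i\}$ with intensity $\alpha m$, and set

$$T_x=\sum_i g_x(\omega_i),\qquad p_i(x)=g_x(\omega_i)/T_x.\tag{3.3}$$

These weights define a DDP with mass $\alpha$ (Ferguson, 1973). Denote its correlation function by $R_\alpha$. The following theorem is proved in Section S-1.

**Theorem 2.** *A continuous function $R$ on $\mathbb R^d\times\mathbb R^d$ is approximable if and only if $R(x,y)=\int g_xg_y\,dm$ for some gamma family. In that case, for $\alpha>2$,*

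$$R-\frac4\alpha\le R_\alpha\le\frac{\alpha(\alpha+1)}{(\alpha-1)(\alpha-2)}\,R.\tag{3.4}$$

*If $R$ depends only on $x-y$, the family can be chosen stationary, and then $R_\alpha$ also depends only on $x-y$.*

## 4 Exact Matérn correlation

### 4.1 From approximation to equality

Our main result is the following.

**Theorem 3.** *Let $d\ge1$ and $0<\nu<\mu$, and suppose that $M_\mu$ is approximable on $\mathbb R^d$. Then there is $\alpha_0<\infty$ such that $M_\nu$ is attained on $\mathbb R^d$ at every mass $\alpha\ge\alpha_0$.*

The proof occupies Sections S-2 and S-3. We first construct a correlation function that remains attained after it is perturbed. Perturbations near the origin are realized by passing mass back and forth between two copies of a DDP. Perturbations at a distant lag $v$ are realized by using an atom twice, at locations $v$ apart. We then show that $M_\nu$ contains a positive multiple of this function as a summand. That summand absorbs the normalization error made in the rest of $M_\nu$.

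The next theorem verifies the hypothesis. Define polynomials by

$$P_{0,p}=1,\qquad P_{k,p}(y)=(k+py)P_{k-1,p}(y)-py\,P_{k-1,p}'(y).$$

**Theorem 4.** *Let $p>0$ and $k\ge1$. If $P_{k,p}\ge0$ on $(0,\infty)$, then $M_{p+1/2}$ is approximable on $\mathbb R^d$ for every $d\le2k$.*

Let $\nu_d$ be the supremum of those $\mu$ for which $M_\mu$ is approximable on $\mathbb R^d$. By definition, no Matérn function smoother than $\nu_d$ can even be approximated.

**Corollary 5.** *For every $\nu<\nu_d$, the function $M_\nu$ is attained on $\mathbb R^d$ at all sufficiently large masses. Moreover,*

$$\nu_1=\nu_2=\infty,\qquad \nu_3\ge\nu_4\ge\tfrac72+2\sqrt2,\qquad \nu_d>\tfrac52\ \text{ for }d\le8,\qquad \nu_d>\tfrac32\ \text{ for all }d.$$

See Section S-4 for the proofs of Theorem 4 and Corollary 5. Randomizing the range shows that every scale mixture of an attained Matérn function is also attained.

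**Remark 6.** For $\nu\le1/2$ every mass is possible. Independent Dirichlet processes in the cells of an isotropic Poisson hyperplane tessellation give $M_{1/2}$, and scale mixing gives smaller $\nu$.

For $\nu>1/2$ the mass cannot be small. Draw one observation from each of $G_x$, $G_{x+h}$ and $G_{x+2h}$, conditionally independently. If the middle one ties with both of the others, then those two tie. By (3.1),

$$2R(h)-R(2h)\le1+\alpha .$$

As $h\to0$, the ratio $(1-M_\nu(2h))/(1-M_\nu(h))$ tends to $4^{\min(\nu,1)}>2$. Hence $\sup_h\{2M_\nu(h)-M_\nu(2h)\}>1$, which bounds $\alpha$ away from zero.

### 4.2 Approximation does not always lead to equality

Let $B$ be the unit ball of $\mathbb R^d$, and let $S_d(h)=|B\cap(B+h)|/|B|$. Then $S_2$ is the circular model and $S_3$ the spherical model. Call a DDP *stationary* if the law of its unordered collection of weight functions is invariant under translations.

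**Theorem 7.** *For $d\ge2$, the function $S_d$ is a uniform limit of attained functions on $\mathbb R^d$. It is not the correlation function of any stationary DDP on $\mathbb R^d$, whatever the mass.*

The proof is in Section S-5. Thus Theorem 3 is not a formal consequence of Theorem 2.

## 5 Nonstationarity and nonseparability

Let $G$ be a DDP on $\mathbb R^d$ with correlation $M_\nu$, and let $\Phi$ be any measurable map from the sites into $\mathbb R^d$. Then $x\mapsto G_{\Phi(x)}$ has Dirichlet process marginals, and its kernel convolution satisfies

$$\operatorname{Corr}(f(x),f(y))=\operatorname{Corr}_{G_0}\big(K(x,\theta),K(y,\theta)\big)\,M_\nu\big(\Phi(x)-\Phi(y)\big).$$

So Corollary 5 realizes the planar deformation models of Sampson and Guttorp (1992) with Matérn correlation of any smoothness. With $d=3$ it gives nonseparable space-time models for $\nu<7/2+2\sqrt2$. For $\nu\le3/2$, the map $\Phi$ may include any finite number of covariates.

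Not every kind of nonstationarity is possible. A real random variable can have correlation $k^{-1/2}$ with each of $k$ uncorrelated variables, for a total of $\sqrt k$. Dirichlet processes obey a much stronger bound, proved in Section S-6.

**Theorem 8.** *If $R$ is approximable, then for all sites $x_0,x_1,\ldots,x_k$,*

$$\sum_{j=1}^kR(x_0,x_j)\le1+\log k+\Big(\sum_{1\le i\ne j\le k}R(x_i,x_j)\Big)^{1/2}.$$

*When $x_1,\ldots,x_k$ are required to be mutually uncorrelated, the supremum of the left side is $(1+o(1))\log k$ as $k\to\infty$.*

Consider now the planar nonstationary Matérn function of Paciorek and Schervish (2006), with local range $\ell_x$:

$$R(x,y)=\frac{2\ell_x\ell_y}{\ell_x^2+\ell_y^2}\,M_\nu\Bigg(\frac{x-y}{\sqrt{(\ell_x^2+\ell_y^2)/2}}\Bigg).$$

**Corollary 9.** *Fix $\nu$ and let $L$ be sufficiently large. Suppose that $\ell_x=1$ on a disc of radius $L$, and that $\ell_{x_0}=L$ at some site within distance $2L$ of its centre. Then $R$ is not approximable.*

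Such a contrast of ranges therefore cannot come from the second factor of (1.1) alone. It requires a device such as the kernel of DB.

## 6 Summary and conclusion

At sufficiently large finite mass, Dirichlet process marginals are compatible with exact Matérn correlation of any smoothness in the plane, and of the commonly used smoothnesses in space-time. In every dimension, exact and approximate realization have the same smoothness threshold $\nu_d$.

We have not determined $\nu_d$ for $d\ge3$, and Theorem 3 does not cover $\nu=\nu_d$. The proof gives no numerical value for $\alpha_0$. Our processes involve a global random choice among several constructions, so we do not claim that they are ergodic. An ergodic version with an explicit mass would be desirable for inference from a single realization.

# Supplementary Material

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

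## S-1 Proof of Theorem 2

Suppose that $R(x,y)=\int g_xg_y\,dm$. The Mecke formula (Last and Penrose, 2017, Theorem 4.1) gives

$$R_\alpha(x,y)=\alpha(\alpha+1)\,E\int\frac{g_xg_y}{(T_x+g_x)(T_y+g_y)}\,dm.\tag{S.1}$$

Each $T_x$ is distributed as $U_\alpha$. Hence $E(T_xT_y)^{-1}\le ET_x^{-2}=1/\{(\alpha-1)(\alpha-2)\}$, which is the upper bound in (3.4). Since $1/(st)$ is convex on the positive quadrant, Jensen's inequality gives

$$R_\alpha(x,y)\ge\int\frac{\alpha^2g_xg_y}{(\alpha+g_x)(\alpha+g_y)}\,dm\ge R(x,y)-\frac1\alpha\int g_xg_y(g_x+g_y)\,dm.$$

By Hölder's inequality the last integral is at most $2\Gamma(3)=4$. This proves (3.4), and so $R$ is approximable.

For the converse, consider the locally compact, second countable space $[0,\infty]^{\mathbb Q^d}\setminus\{0\}$, with coordinates $s_x$. Let $\mathfrak M$ be the set of measures on it under which every coordinate has image $\rho$ on $(0,\infty]$.

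Every compact set is covered by finitely many sets $\{s_x>\delta\}$, so its mass is bounded uniformly over $\mathfrak M$. Also, $\psi(s_x)$ has compact support whenever $\psi\in C_c(0,\infty]$. Hence the convex set $\mathfrak M$ is vaguely compact. The maps $m\mapsto\int s_xs_y\,dm$ are continuous on $\mathfrak M$. To see this, approximate the function $s$ in $L^2(\rho)$ by $\psi\in C_c(0,\infty)$ and use the Cauchy–Schwarz inequality.

Given a DDP with mass $\alpha$, take an independent $U_\alpha$ and define

$$m(A)=\frac1\alpha\,E\sum_i\mathbf 1\big\{(U_\alpha p_i(x))_{x\in\mathbb Q^d}\in A\big\}.\tag{S.2}$$

Since $U_\alpha G_x$ is a gamma process, $m\in\mathfrak M$. Since $EU_\alpha^2=\alpha(\alpha+1)$, the integral $\int s_xs_y\,dm$ equals (3.1). By compactness, every approximable $R$ is represented on $\mathbb Q^d$ by some $m\in\mathfrak M$.

If $R$ depends only on $x-y$, the rational translations act continuously and affinely on the compact convex set of representing measures, and they commute. The Markov–Kakutani theorem then gives an invariant representing measure.

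Finally, $\|s_x-s_y\|_2^2=2-2R(x,y)$ and $R$ is continuous. So $x\mapsto s_x$ extends to a continuous map $x\mapsto g_x$ from $\mathbb R^d$ to $L^2(m)$, which has a jointly measurable version. Convergence in $L^2(m)$ implies vague convergence of image measures away from the origin. The marginal law $\rho$ and the translation invariance therefore pass to the extension. For a stationary family, (S.1) depends only on $x-y$. ∎

## S-2 Lemmas for the proof of Theorem 3

Let $\mathcal C_a$ be the set of nonnegative multiples of functions $R(h)$ attained on $\mathbb R^d$ at mass $a$. It is invariant under dilations and rotations. Choosing a DDP at random shows that it is closed under sums, and under integrals of measurable families of constructions with finite total value at $h=0$.

**Lemma 10.** *Let $R\in\mathcal C_a$ with $a\ge1$.*

*(i) $R\in\mathcal C_{ka}$ for every positive integer $k$.*

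*(ii) If $D$ is a real, continuous, positive definite function and $A\ge(2a+1)D(0)$, then $R\cdot(A+D)\in\mathcal C_{2a}$.*

*Proof.* We may assume $R(0)=1$. For (i), mix $k$ independent copies of the DDP with independent $Dirichlet(a,\ldots,a)$ proportions. The result has mass $ka$. By (3.1) its correlation is proportional to $R$, and hence equal to $R$.

For (ii), move a constant from $A$ to $D$ and rescale, so that $D(0)=1$ and $A=2a+1$. Let $\xi$ have characteristic function $D$. Independently, let $Z$ have density proportional to $(1-|z|^2)^{a-3/2}$ on the unit disc. Put

$$V_x=\tfrac12\{1+Z_1\cos(\xi\cdot x)+Z_2\sin(\xi\cdot x)\}.$$

Then $V_x\sim Beta(a,a)$, and

$$E\{V_xV_y+(1-V_x)(1-V_y)\}=\frac{2a+1+D(x-y)}{2(2a+1)}.$$

For independent copies $G',G''$ of the DDP, the family $V_xG'_x+(1-V_x)G''_x$ is a DDP with mass $2a$. By (3.1) its correlation is $R\,(2a+1+D)/(2a+2)$. ∎

The next lemma shows that normalization preserves smoothness, uniformly in the mass. Write $\Delta_hg_x=g_{x+h}-g_x$.

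**Lemma 11.** *Suppose that a stationary gamma family satisfies $\sup_x\|\Delta_h^kg_x\|_2\le C|h|^\mu$ for $|h|\le1$, where $k$ is an integer and $0<\mu<k$. Let $0<s<\mu$. Then, for all sufficiently large $\alpha$, the function $R_\alpha$ is the characteristic function of a random vector $\xi_\alpha$, and $E|\xi_\alpha|^{2s}$ is bounded in $\alpha$.*

*Proof.* Put $Y_x=T_x/\alpha$, with $\alpha\ge1$. The variable $\Delta_h^kY_x$ has mean zero and variance $\alpha^{-1}\|\Delta_h^kg_x\|_2^2$. Both $g_x$ and $Y_x$ are bounded in every $L^q$ with $2\le q<\infty$, uniformly in $x$ and $\alpha$. Interpolating with a large $q$ shows that their $k$-th differences are $O(|h|^\gamma)$ in $L^p$, for all $2\le p<\infty$ and $\gamma<2\mu/p$.

Marchaud's inequality (DeVore and Lorentz, 1993, Chapter 2) implies the following: if a bounded function has $k$-th differences that are uniformly $O(|h|^\gamma)$, then so are its $j$-th differences, for $\gamma<j\le k$. This extends to Banach space valued functions by restricting to lines and applying linear functionals. Therefore, for $0\le j\le k$,

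$$\|\Delta_h^jg_x\|_p+\|\Delta_h^jY_x\|_p\le C|h|^{sj/k}\qquad\text{whenever }\ \frac{sj}{2k\mu}<\frac1p\le\frac12.\tag{S.3}$$

By (S.1), $R_\alpha(x-y)$ is the inner product in $L^2(m\otimes P)$ of $F_x$ and $F_y$, where

$$F_x=(1+1/\alpha)^{1/2}\,g_x/S_x,\qquad S_x=Y_x+g_x/\alpha .$$

Apply repeatedly the product rule for differences and the identity $\Delta_h(1/S_x)=-\Delta_hS_x/(S_xS_{x+h})$. Then expand the differences of $S$ and use $S\ge Y$. This bounds $|\Delta_h^kF_x|$ by a constant times a finite sum of products $\Pi_1\Pi_2$, where:

- $\Pi_1$ is a nonempty product of differences of $g$, order zero allowed, of total order $k_1$;
- $\Pi_2$ is a product of differences of $Y$, of total order $k-k_1$, and of factors $1/Y$.

The numbers of terms and factors are bounded in terms of $k$.

In either product, the lower limits for $1/p$ in (S.3) add up to at most $s/(2\mu)<1/2$. We may therefore apply Hölder's inequality with finite exponents that satisfy (S.3). Every fixed moment of $1/Y_x$ is bounded for large $\alpha$. It follows that

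$$\|\Pi_1\|_{L^2(m)}\le C|h|^{sk_1/k},\qquad \|\Pi_2\|_{L^2(P)}\le C|h|^{s(k-k_1)/k},$$

and so $\|\Delta_h^kF_x\|_2\le C|h|^s$.

By Marchaud's inequality $F$ is continuous, so Bochner's theorem applies to $R_\alpha$. The last bound reads $E(2-2\cos h\cdot\xi_\alpha)^k\le C|h|^{2s}$. Averaging over $|h|\le r\le1$ gives $P(|\xi_\alpha|>1/r)\le Cr^{2s}$. As $s<\mu$ was arbitrary, the moment bound follows. ∎

**Lemma 12.** *For every integer $n\ge1$ there is $a_0\ge1$ with the following property. For each $a\ge a_0$ there is a radial $\varphi\in\mathcal C_a$, supported in the unit ball, with $\varphi(0)=1$ and with $C^n$ norm bounded uniformly in $a$, such that*

$$\varphi+\tfrac12\varphi(\cdot-v)+\tfrac12\varphi(\cdot+v)\in\mathcal C_a\qquad\text{for all }|v|\ge4.\tag{S.4}$$

*Proof.* Let $b(z)$ be proportional to $\exp\{-1/(1-4|z|^2)\}$ for $|z|<1/2$ and zero elsewhere, with $\int b=1$. On $\mathbb R^d\times(0,\infty)^2$ put

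$$g_x(z,u,y)=y\exp\{-u/b(x-z)\},\qquad dm=e^{-y}\,dz\,du\,dy,$$

with $g_x=0$ where $b(x-z)=0$. Then $\int g_x^t\,dm=\Gamma(t+1)/t=\Gamma(t)$, so this is a stationary gamma family.

The function $g_x$ is smooth in $x$. Each derivative is $g_x$ times a polynomial in $u/b$ and the ratios $\partial^jb/b$, and hence lies in $L^2(m)$. So Lemma 11 applies for every $\mu$. Thus $\varphi=R_a$ has the stated smoothness for large $a$. It is clearly radial and vanishes for $|h|\ge1$.

To prove (S.4), take $z$ in the cylinder $\mathbb R^d/\mathbb Zv$, and lift the Poisson process periodically to $\mathbb R^d$. On any set of locations of diameter less than 4, the lifted process is Poisson with the original intensity. Define weights by (3.3).

Split each orbit $\{z+jv:j\in\mathbb Z\}$ into consecutive pairs, choosing between the two pairings by a fair coin, and give the two members of a pair the same atom. At any site at most one member of an orbit has positive weight. So the marginals are still $DP(aG_0)$.

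In (3.1), the terms in which both weights belong to the same point contribute $\varphi(h)$. By periodicity, the weight of the point $z+v$ at a site $x$ equals the weight of $z$ at $x-v$. Each neighbour in an orbit is the partner with probability $1/2$. The remaining terms therefore contribute $\{\varphi(h-v)+\varphi(h+v)\}/2$. ∎

Now fix $\nu>0$, an integer $N>\nu$, and an integer $n>2N+2d$. Take $a_0$ and $\varphi$ from Lemma 12, with $a\in[a_0,2a_0]$. All constants below depend on $\varphi$ only through its $C^n$ bound, so they are uniform in $a$.

For continuous integrable $F$ with Fourier transform $\widehat F$, define

$$\|F\|=\sup_\xi\,(1+|\xi|)^{2\nu+d}\,|\widehat F(\xi)|.$$

This norm is invariant under translations and reflections, and $|F(0)|\le C\|F\|$. If $\psi$ is supported in $\{|h|\le3\}$, then $|\widehat\psi(\xi)|\le C\|\psi\|_{C^n}(1+|\xi|)^{-n}$. Since $n>2\nu+2d$, it follows that

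$$\|\psi\|\le C\|\psi\|_{C^n},\qquad \|\psi F\|\le C\|\psi\|_{C^n}\|F\|.\tag{S.5}$$

Put

$$W(h)=\int_0^1\varphi(h/\sqrt u)\,u^{\nu-1}du,\qquad\text{so that}\qquad \widehat W(\xi)=\int_0^1\widehat\varphi(\sqrt u\,\xi)\,u^{\nu+d/2-1}du .$$

We have $0\le\widehat\varphi(\xi)\le C(1+|\xi|)^{-n}$. Since $\varphi$ is nonnegative and Lipschitz with $\varphi(0)=1$, we also have $\widehat\varphi\ge c$ on the unit ball. Hence $\widehat W$ lies between two positive multiples of $(1+|\xi|)^{-2\nu-d}$. Consequently there is $c_0>0$ such that

$$W+e\ \text{ is positive definite for every real even }e\text{ with }\|e\|\le c_0.\tag{S.6}$$

**Lemma 13.** *There are constants $L>1$ and $A>0$ such that the function*

$$Q(h)=W(h)+A\int_L^{L+1}\varphi(h/\sqrt u)\,du$$

*has the following property. For every $\Lambda<\infty$ there is $\delta(\Lambda)>0$ such that $Q+F\in\mathcal C_{2a}$ for every real, even, continuous $F$ satisfying:*

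*(A1) $\|F\|+\int|F|\le\delta(\Lambda)$;*

*(A2) on $\{|h|>1\}$, the function $F$ is positive and of class $C^n$, with $|\partial^jF|\le\Lambda F$ for $|j|\le n$.*

*Proof.* Fix a smooth even function $\chi$ equal to one on $\{|h|\le2\}$ and supported in $\{|h|\le3\}$.

*Step 1: short lags.* Let $P(h)=\int_L^{L+1}\varphi(h/\sqrt u)\,du$. Then $P\in\mathcal C_a$, and $P\to1$ in $C^n$ on $\{|h|\le3\}$ as $L\to\infty$.

Let $e$ be real, even and supported in $\{|h|\le2\}$, with $\|e\|\le c_0/2$. Put

$$D=W+e+\chi\cdot(1/P-1)(W+e),$$

so that $PD=W+e$. By (S.5) and (S.6), we can fix $L$ so large that $D$ is positive definite for all such $e$. The values $D(0)$ are bounded, so we can fix $A\ge(2a+1)\sup_eD(0)$. Lemma 10(ii) gives

$$Q+e=P\cdot(A+D)\in\mathcal C_{2a}.\tag{S.7}$$

*Step 2: long lags.* Let $0<\ell<1/8$, and write $\varphi_\ell=\varphi(\cdot/\ell)$ and $A_1=(2a+1)W(0)$. For $|v|\ge3/2$ define

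$$e_v(y)=\chi(y)\Big\{\frac{F(v+\ell y)}{F(v)}-1\Big\}.$$

By (A2) and (S.5), $\|e_v\|\le C_\Lambda\ell$. Fix $\ell$ with $2A_1C_\Lambda\ell\le c_0$. Applying (S.6) in the variable $h/\ell$ shows that

$$D_v(h)=W\Big(\frac h\ell\Big)+A_1e_v\Big(\frac{h-v}\ell\Big)+A_1e_v\Big(\frac{-h-v}\ell\Big)$$

is positive definite. Its three terms have disjoint supports, and $D_v(0)=W(0)$.

By (S.4) and Lemma 10(ii), the cone $\mathcal C_{2a}$ contains

$$\big\{\varphi_\ell+\tfrac12\varphi_\ell(\cdot-v)+\tfrac12\varphi_\ell(\cdot+v)\big\}(A_1+D_v)=J+\frac{A_1}{2F(v)}\,F\cdot\{\varphi_\ell(\cdot-v)+\varphi_\ell(\cdot+v)\}.$$

Here $J=\varphi_\ell\cdot\{A_1+W(\cdot/\ell)\}$ does not depend on $v$ or $F$, and $\|J\|<\infty$.

Integrate over $|v|\ge3/2$ against the finite measure $F(v)\,dv/(A_1\int\varphi_\ell)$. This gives

$$\kappa J+(1-\psi)F\in\mathcal C_{2a},\tag{S.8}$$

where

$$\kappa=\frac{\int_{|v|\ge3/2}F(v)\,dv}{A_1\int\varphi_\ell},\qquad \psi(h)=\frac{\int_{|v|<3/2}\varphi_\ell(h-v)\,dv}{\int\varphi_\ell}.$$

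*Step 3.* The remainder $e=\psi F-\kappa J$ is even and supported in $\{|h|\le2\}$. By (S.5) and (A1), $\|e\|\le C'_\Lambda\delta(\Lambda)$. Choose $\delta(\Lambda)$ so that this is at most $c_0/2$. Adding (S.7) and (S.8) proves the lemma. ∎

## S-3 Proof of Theorem 3

For a radial function $H$ and an integrable function $w$ on $(0,\infty)$, write

$$(H\star w)(h)=\int_0^\infty H(h/\sqrt u)\,w(u)\,du .$$

Call $w$ *regular* if it is smooth and $|(u\,d/du)^jw(u)|\le C_ju^{\nu-1}$ for all $j\ge0$. Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ equal to one on $[0,1]$ and to zero on $[2,\infty)$.

**Step 1: a signed mixture of $M_\mu$ that contains $Q$.** Write $\varphi(h)=\phi(|h|^2/4)$. If $\psi$ is an even function of class $C^{j+2}$ on the line, then $\psi'(r)/r=\int_0^1\psi''(sr)\,ds$ is even and of class $C^j$. Since $n\ge2N$, it follows that $\phi$ has $N$ bounded continuous derivatives on $(0,\infty)$. It vanishes beyond $1/4$.

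For $t>0$ we have

$$\int_0^\infty\phi(t/u)\,u^{N-1}e^{-u}\,du=(-1)^N\int_0^\infty e^{-t/u}\,u^{N-1}\phi^{(N)}(u)\,du.\tag{S.9}$$

Indeed, the $N$-th derivatives of the two sides are $\int\phi^{(N)}(t/u)e^{-u}\,du/u$ and $\int e^{-t/u}\phi^{(N)}(u)\,du/u$. These agree under the substitution $u\mapsto t/u$. The difference of the two sides is therefore a polynomial, and it tends to zero at infinity.

Let $V$ have density $\tau(u)$ proportional to $u^{\nu-1}\vartheta(2u)$. With $U_N$, $U_\mu$ and $V$ independent, set

$$Q_0(h)=E\,\varphi\big(h/\sqrt{U_NU_\mu V}\big).$$

By (S.9), (3.2) and Fubini's theorem, $Q_0=M_\mu\star w_0$, where

$$w_0(u)=\frac{(-1)^N}{\Gamma(N)}\int_0^{1/4}y^{N-2}\,\phi^{(N)}(y)\,\tau(u/y)\,dy .$$

This function vanishes for $u>1/4$, and it is regular because $N>\nu$.

The density of $U_NU_\mu V$ is at least $cu^{\nu-1}$ on $(0,L+1]$, as one sees by restricting to the event $U_NU_\mu\ge2(L+1)$. Hence $Q_0-c_1Q$ is a nonnegative scale mixture of $\varphi$ for some $c_1>0$, and so lies in $\mathcal C_{2a}$.

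**Step 2: decomposition of $M_\nu$.** Let $\beta$ be the $Beta(\nu,\mu-\nu)$ density, so that $M_\nu=M_\mu\star\beta$. Fix $\eta>0$ such that $\eta|w_0|\le\beta$. For $0<\varepsilon<1/4$ put

$$\beta_\varepsilon(u)=\beta(u)\,\vartheta\Big(\frac{1-u}\varepsilon\Big),\qquad w=\beta-\beta_\varepsilon-\eta w_0,\qquad F_\varepsilon=M_\mu\star\beta_\varepsilon .$$

Then $w$ is nonnegative and regular, it vanishes for $u\ge1-\varepsilon$, and

$$M_\nu=M_\mu\star w+\eta Q_0+F_\varepsilon.\tag{S.10}$$

Recall that $(r^s\mathcal K_s)'=-r^s\mathcal K_{s-1}$ and $\mathcal K_s(r)\sim\sqrt{\pi/(2r)}\,e^{-r}$. These give $|\partial^jM_\mu|\le CM_\mu$ on $\{|h|\ge1\}$ for $|j|\le n$. Since $\beta_\varepsilon$ is supported in $[1/2,1]$, the function $F_\varepsilon$ satisfies (A2) with a constant $\Lambda_0$ independent of $\varepsilon$.

Also, $\|F_\varepsilon\|+\int F_\varepsilon\le C\int\beta_\varepsilon$, which tends to zero with $\varepsilon$. Put $\Lambda=2\Lambda_0+1$, and fix $\varepsilon$ so that

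$$\|F_\varepsilon\|+\int F_\varepsilon\le\tfrac12\,\eta c_1\delta(\Lambda).\tag{S.11}$$

**Step 3: the normalization error.** By hypothesis and Theorem 2, $M_\mu$ is represented by a stationary gamma family. Let $H_\alpha\in\mathcal C_\alpha$ be the average of the corresponding $R_\alpha$ over rotations, and put

$$e_\alpha=(H_\alpha-M_\mu)\star w .$$

We claim that, as $\alpha\to\infty$,

$$\int|e_\alpha|\to0,\qquad \max_{|j|\le n}\ \sup_{|h|\ge1}\frac{|\partial^je_\alpha(h)|}{F_\varepsilon(h)}\to0,\qquad \|e_\alpha\|\to0.\tag{S.12}$$

Write $r=|h|$. By (3.4) and $H_\alpha\ge0$, we have $|H_\alpha-M_\mu|\le\min(C/\alpha,M_\mu)$ for large $\alpha$. So $|H_\alpha-M_\mu|\le o(1)\,e^{-\gamma r}$ for every fixed $\gamma\in(0,1)$.

Substituting $u=r^2y$ shows that, for any bounded radial $H$,

$$r\frac d{dr}(H\star w)=H\star\{2(uw)'\}.$$

Since $w$ is regular and vanishes beyond $1-\varepsilon$, we obtain

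$$\Big|\Big(r\frac d{dr}\Big)^je_\alpha\Big|\le o(1)\exp\Big(-\frac{\gamma r}{\sqrt{1-\varepsilon}}\Big),\qquad 0\le j\le n.$$

On the other hand, for $r\ge1$,

$$F_\varepsilon(h)\ge c\,M_\mu\Big(\frac h{\sqrt{1-\varepsilon/2}}\Big)\ge c\,r^{-1/2}\exp\Big(-\frac r{\sqrt{1-\varepsilon/2}}\Big).$$

Taking $\gamma$ close to one proves the first two statements in (S.12).

For the third, let $X_\alpha$ and $X$ be the lengths of random vectors with characteristic functions $H_\alpha$ and $M_\mu$. They are positive almost surely, since these functions are integrable, and $X_\alpha\to X$ in distribution. For an integer $k>\mu$,

$$\|\Delta_h^kg_x\|_2^2=C\int(2-2\cos h\cdot\xi)^k(1+|\xi|^2)^{-\mu-d/2}\,d\xi\le C|h|^{2\mu}.$$

Lemma 11, with $\nu<s<\mu$, shows that the variables $X_\alpha^{2\nu}$ are uniformly integrable.

The spectral measure of $H_\alpha\star w$ is rotation invariant. Its radial part is the mixture of the laws of $X_\alpha/\sqrt u$ against $w(u)\,du$. At $t>0$ this has density $2t^{-3}E\{X_\alpha^2w(X_\alpha^2/t^2)\}$. Put $\omega(u)=u^{1-\nu}w(u)$. For $|\xi|=t$, it follows that

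$$t^{2\nu+d}\,\widehat e_\alpha(\xi)=C_d\big[E\{X_\alpha^{2\nu}\omega(X_\alpha^2/t^2)\}-E\{X^{2\nu}\omega(X^2/t^2)\}\big].$$

By regularity, $\omega$ is bounded and Lipschitz as a function of $\log u$. Couple the variables so that $X_\alpha\to X$ almost surely. The absolute value of the right side is then at most

$$C\,E|X_\alpha^{2\nu}-X^{2\nu}|+C\,E\big\{X^{2\nu}\min(1,|\log(X_\alpha/X)|)\big\}.$$

This does not depend on $t$, and it tends to zero. The frequencies $|\xi|\le1$ are controlled by $\int|e_\alpha|$. This proves (S.12). The convergence is uniform in $a\in[a_0,2a_0]$, since the regularity constants of $w$ are.

**Step 4: conclusion.** Let $F=F_\varepsilon-e_\alpha$. By (S.11) and (S.12), the function $F/(\eta c_1)$ satisfies (A1) and (A2) for all large $\alpha$. Lemma 13 and Step 1 give

$$\eta Q_0+F=\eta(Q_0-c_1Q)+\eta c_1\Big(Q+\frac F{\eta c_1}\Big)\in\mathcal C_{2a}.$$

Every $\alpha\ge2a_0$ equals $2ka$ for some positive integer $k$ and some $a\in[a_0,2a_0]$. With this choice of $a$, Lemma 10(i) shows that $\eta Q_0+F\in\mathcal C_\alpha$. Since $w\ge0$, we also have $H_\alpha\star w\in\mathcal C_\alpha$. By (S.10),

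$$M_\nu=H_\alpha\star w+(\eta Q_0+F)\in\mathcal C_\alpha .$$

As $M_\nu(0)=1$, it is attained at mass $\alpha$. ∎

## S-4 Proofs of Theorem 4 and Corollary 5

By restriction to a subspace, it suffices to take $d=2k$. The recursion says that

$$e^{-y}P_{k,p}(y)=\prod_{j=1}^k\Big(j-py\frac d{dy}\Big)e^{-y}.$$

Let $b(z)=(1-|z|^2)_+^p$. For $t>0$, integration by parts and the beta integral give

$$\int_0^\infty y^{t-1}e^{-y}P_{k,p}(y)\,dy=\Gamma(t)\prod_{j=1}^k(j+pt),\qquad \int b(z)^t\,dz=\frac{\pi^k}{\prod_{j=1}^k(j+pt)}.$$

So $g_x(z,y)=y\,b(x-z)$ is a gamma family under the nonnegative measure $\pi^{-k}y^{-1}e^{-y}P_{k,p}(y)\,dz\,dy$.

The function $\int g_xg_{x+h}\,dm$ has spectral density proportional to $\widehat b^{\,2}$. With $q=p+k$, the transform $\widehat b(\xi)$ is proportional to $|\xi|^{-q}J_q(|\xi|)$. By the series for a product of Bessel functions (Watson, 1944, Section 5.4), $\widehat b(\xi)^2$ is proportional to $\Psi(|\xi|)$, where

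$$\Psi(r)=\sum_{j\ge0}\frac{(q+1/2)_j}{(q+1)_j\,(2q+1)_j}\,\frac{(-r^2)^j}{j!}$$

and $(s)_j=\Gamma(s+j)/\Gamma(s)=EU_s^j$. For independent gamma variables and $|r|<1$, termwise integration gives

$$E\,\Psi\big(r\sqrt{U_{q+1}U_{2q+1}}\big)=(1+r^2)^{-q-1/2}.$$

The left side is a characteristic function that is analytic near zero. It is therefore analytic on the real line, and the identity holds for all $r$.

At $r=|\xi|$, the right side is proportional to the spectral density of $M_{p+1/2}$. Thus $M_{p+1/2}$ is a scale mixture of $\int g_xg_{x+h}\,dm$. Mixing the dilated gamma families accordingly gives a gamma family that represents it. Theorem 2 now proves Theorem 4.

The first assertion of Corollary 5 follows from Theorem 3. For the others, the recursion gives

$$P_{1,p}=1+py,\qquad P_{2,p}=2+p(3-p)y+p^2y^2,$$

$$P_{4,2}=24+24y+4y^2(3-4y+4y^2),\qquad P_{k,1}=k!\sum_{j=0}^k\frac{y^j}{j!}.$$

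On $[0,\infty)$, the first is positive for all $p>0$, and the second is nonnegative for $p\le3+2\sqrt2$. The last two are strictly positive there. Since $P_{k,p}$ has degree $k$ and leading coefficient $p^k$, they remain positive when $p$ is slightly increased. ∎

## S-5 Proof of Theorem 7

Under the measure $|B|^{-1}dz\,\rho(ds)$, the functions $g_x(z,s)=s\mathbf 1_B(x-z)$ form a gamma family that represents $S_d$. So (3.4) gives uniform approximation.

Suppose that a stationary DDP has correlation $S_d$, and discard the weight functions that vanish almost everywhere. By (3.1), almost surely $p_i(x)p_i(y)=0$ for almost every pair with $|x-y|>2$. So the density points of $\{p_i>0\}$ form a set of diameter at most 2.

By the isodiametric inequality, this set has volume at most $|B|$, with equality only if it is a unit ball up to a null set. By the Cauchy–Schwarz inequality,

$$\delta_i=|B|-\frac{(\int p_i)^2}{\int p_i^2}\ge0,$$

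with equality only if $p_i$ is almost everywhere a multiple of the indicator of a unit ball.

Let $B_r$ be the centred ball of radius $r$. Only functions whose supports meet $B_r$ contribute to the left side of the next display, and these are supported in $B_{r+2}$. Hence

$$\sum_i\delta_i\int_{B_r}p_i^2\le|B|\int_{B_{r+2}}\sum_ip_i(x)^2\,dx-\int_{B_r}\int\sum_ip_i(x)p_i(y)\,dy\,dx .$$

Since $\int S_d=|B|$, the right side has expectation $|B|(|B_{r+2}|-|B_r|)/(\alpha+1)=o(r^d)$. By stationarity, the expectation of the left side is a constant multiple of $r^d$. Therefore all $\delta_i$ vanish almost surely, and

$$\sum_ic_i\mathbf 1_{B+z_i}=1\quad\text{almost everywhere},$$

with $c_i>0$. After combining terms, we may assume that the centres are distinct.

Integrating this identity shows that the $c_i$ with centres in any bounded set have a finite sum. So we may take distributional gradients term by term. The gradient of $\mathbf 1_{B+z_i}$ is a nonzero vector measure whose total variation is surface measure on the sphere around $z_i$. For $d\ge2$ these measures are mutually singular, so their weighted sum cannot vanish. This is a contradiction. ∎

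## S-6 Proofs of Theorem 8 and Corollary 9

It suffices to prove the inequality for an attained $R$. Applying (S.2) to the sites $x_0,\ldots,x_k$ gives a gamma family $g_0,\ldots,g_k$ that represents $R$ on these sites.

Put $S=\sum_{j\ge1}g_j$ and $S^*=\max_{j\ge1}g_j$. Then

$$(S-S^*)^2\le S(S-S^*)\le\sum_{1\le i\ne j\le k}g_ig_j .$$

By the Cauchy–Schwarz inequality, $\int g_0(S-S^*)\,dm$ is at most the square root in the statement.

Let $\bar\rho(s)=\rho(s,\infty)$. Then $m(S^*>t)\le k\bar\rho(t)$ and $k\bar\rho(t+\log k)\le\bar\rho(t)$. Splitting the inner integral at $t=s+\log k$ gives

$$\int g_0S^*\,dm\le\int_0^\infty\!\!\int_0^\infty\min\{\bar\rho(s),k\bar\rho(t)\}\,dt\,ds\le\int_0^\infty\Big\{(s+\log k)\bar\rho(s)+\int_s^\infty\bar\rho(t)\,dt\Big\}ds .$$

Since $\int\bar\rho(s)\,ds=1$ and $\int s\bar\rho(s)\,ds=1/2$, the right side equals $1+\log k$. This proves the inequality.

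For sharpness, take $k$ copies of $(0,\infty)$, each with measure $du/k$. Let $g_0=\bar\rho^{\,-1}(u)$ on all copies. Let $g_j=\bar\rho^{\,-1}(u/k)$ on the $j$-th copy and zero on the others. This is a gamma family in which $g_1,\ldots,g_k$ have disjoint supports, and

$$\sum_{j=1}^k\int g_0g_j\,dm=\int_0^\infty\bar\rho^{\,-1}(u)\,\bar\rho^{\,-1}(u/k)\,du .$$

Now $\bar\rho^{\,-1}(u/k)/\log k\to1$ for each $u$, and $\int\bar\rho^{\,-1}(u)\,du=1$. By Fatou's lemma the sum is at least $(1-o(1))\log k$. The proof of (3.4) does not use continuity, so these correlations are approximable.

For Corollary 9, let $x_1,\ldots,x_k$ be the points of a square grid of spacing $5\log L$ that lie in the disc. For large $L$ we have $cL^2/\log^2L\le k\le L^2$. Also, $R(x_i,x_j)\le L^{-4}$ for distinct $i,j\ge1$, and $R(x_0,x_j)\ge c/L$. If $R$ were approximable, Theorem 8 would give

$$\frac{cL}{\log^2L}\le2+2\log L,$$

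which fails for large $L$. ∎

## References

Das, M. and Bhattacharya, S. (2014). Nonstationary, Nonparametric, Nonseparable Bayesian Spatio-Temporal Modeling Using Kernel Convolution of Order Based Dependent Dirichlet Process. arXiv:1405.4955.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer, Berlin.

Devroye, L. and Letac, G. (2015). Copulas with Prescribed Correlation Matrix. In *Séminaire de Probabilités XLVII*, 585–601. Springer.

Emery, X. (2010). On the Existence of Mosaic and Indicator Random Fields with Spherical, Circular, and Triangular Variograms. *Mathematical Geosciences*, **42**, 969–984.

Ferguson, T. S. (1973). A Bayesian Analysis of Some Nonparametric Problems. *The Annals of Statistics*, **1**, 209–230.

Finlay, R. and Seneta, E. (2014). Random Fields with Pólya Correlation Structure. *Journal of Applied Probability*, **51**, 1037–1050.

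Franzolini, B., Lijoi, A., Prünster, I., and Rebaudo, G. (2025). Multivariate Species Sampling Models. arXiv:2503.24004.

Gelfand, A. E., Kottas, A., and MacEachern, S. N. (2005). Bayesian Nonparametric Spatial Modeling with Dirichlet Process Mixing. *Journal of the American Statistical Association*, **100**, 1021–1035.

Gneiting, T. (1999). Radial Positive Definite Functions Generated by Euclid's Hat. *Journal of Multivariate Analysis*, **69**, 88–119.

Griffin, J. E. (2011). The Ornstein–Uhlenbeck Dirichlet Process and Other Time-Varying Processes for Bayesian Nonparametric Inference. *Journal of Statistical Planning and Inference*, **141**, 3648–3664.

Griffin, J. E. and Leisen, F. (2017). Compound Random Measures and Their Use in Bayesian Non-Parametrics. *Journal of the Royal Statistical Society, Series B*, **79**, 525–545.

Griffin, J. E. and Steel, M. F. J. (2006). Order-Based Dependent Dirichlet Processes. *Journal of the American Statistical Association*, **101**, 179–194.

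Hammersley, J. M. and Nelder, J. A. (1955). Sampling from an Isotropic Gaussian Process. *Proceedings of the Cambridge Philosophical Society*, **51**, 652–662.

Jaming, P., Matolcsi, M., and Révész, S. G. (2009). On the Extremal Rays of the Cone of Positive, Positive Definite Functions. *Journal of Fourier Analysis and Applications*, **15**, 561–582.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

MacEachern, S. N. (1999). Dependent Nonparametric Processes. In *ASA Proceedings of the Section on Bayesian Statistical Science*, 50–55.

Matheron, G. (1989). The Internal Consistency of Models in Geostatistics. In M. Armstrong, editor, *Geostatistics*, 21–38. Kluwer, Dordrecht.

Paciorek, C. J. and Schervish, M. J. (2006). Spatial Modelling Using a New Class of Nonstationary Covariance Functions. *Environmetrics*, **17**, 483–506.

Quintana, F. A., Müller, P., Jara, A., and MacEachern, S. N. (2022). The Dependent Dirichlet Process and Related Models. *Statistical Science*, **37**, 24–41.

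Rao, V. and Teh, Y. W. (2009). Spatial Normalized Gamma Processes. In *Advances in Neural Information Processing Systems*, **22**.

Sampson, P. D. and Guttorp, P. (1992). Nonparametric Estimation of Nonstationary Spatial Covariance Structure. *Journal of the American Statistical Association*, **87**, 108–119.

Stein, M. L. (1999). *Interpolation of Spatial Data: Some Theory for Kriging*. Springer, New York.

Switzer, P. (1965). A Random Set Process in the Plane with a Markovian Property. *The Annals of Mathematical Statistics*, **36**, 1859–1863.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, second edition. Cambridge University Press.
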